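\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,natbib,setspace}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\Bs}{\mathcal{B}_s}
\newcommand{\bhat}{\widehat{\beta}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of the Tail Bound for\\ Best Subset Rank Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the non-asymptotic tail bound of Shin and Todorov for best subset rank prediction. We exchange observations between the training sample and an independent copy, and observe that the difference of the two rank correlations is exactly linear in the signs that record the exchanges. The argument therefore needs no Hoeffding decomposition, no reduction to independent pairs, and no bounded differences inequality. It yields the explicit constant $D_\sigma=5+2\sigma$, allows arbitrary ties, and removes both side conditions of the original theorem.
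\end{abstract}

\onehalfspacing

\section{Introduction}

In this paper we prove the tail bound of \citet[Theorem 1]{ST} by elementary means. The bound concerns a sparse version of the maximum rank correlation estimator of \citet{Han}. Each observation $w_i=(y_i,x_i)$ consists of a real outcome and covariates $x_i=(x_{1,i},x_{-1,i})\in\mathbb{R}\times\mathbb{R}^p$. For $\beta\in\mathbb{R}^p$, the prediction rule and its score on a pair are
\begin{align*}
R_\beta(x_i,x_j)&:=1\{x_{1,i}+x_{-1,i}'\beta>x_{1,j}+x_{-1,j}'\beta\},\\
f_\beta(w_i,w_j)&:=1\big\{1\{y_i>y_j\}=R_\beta(x_i,x_j)\big\}.
\end{align*}
The estimator maximizes
\begin{equation}\label{eq:Sn}
S_n(\beta):=\frac1N\sum_{i<j}f_\beta(w_i,w_j),\qquad N:=\binom n2,
\end{equation}
over vectors with at most $s$ nonzero entries. The theorem says that, with high probability, its population score is within a constant multiple of $\sqrt{s\ln(p\vee n)/n}$ of the best one, where $a\vee b:=\max\{a,b\}$.

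The obstacle is that the terms of \eqref{eq:Sn} are dependent. Shin and Todorov, extending the work of \citet{CL} on binary prediction, split $S_n$ into an empirical process and a degenerate U-process. They bound the covering numbers of both parts through VC theory and \citet{NP}, and then invoke the tail inequalities of \citet{Tal} and \citet{Maj}.

We make two contributions. First, we dispose of the dependence by a single remark: \emph{an odd function of two signs is linear}. What remains is a sum of independent signs and a count of the regions cut out by hyperplanes. The only inequalities used without proof are those of Jensen and Markov and $\cosh t\le e^{t^2/2}$. Second, the conclusion is stronger. The constant is explicit, and the bound holds for all $n\ge2$, $p$ and $s$.

Much of the argument has precedents. The second sample, the exchanges and the union bound over patterns are due to \citet{VC}; see \citet{Por} for a recent use of the exponential form adopted here. Our counting lemma is a crude form of Schl\"afli's classical count; see \citet{Cov}. The simplest earlier treatments of ranking that we know are the following two. \citet[Section 3]{CLV} reduce to independent pairs by the permutation representation of \citet{Hoe}. \citet{Aga}, whose proof for binary outcomes is the closest to ours, exchange observations directly, count patterns, and apply the inequality of \citet{McD}. Finally, \citet[equation (8)]{dM} expand an exchanged kernel as a polynomial in the signs in order to prove decoupling inequalities. Our identity is the odd part of such an expansion. We have not seen it used to obtain a uniform deviation bound, and that use is the only step we put forward as new.

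Section 2 explains the identity and compares it with the earlier methods. Section 3 states the theorem, and Section 4 concludes. Appendix A contains the whole proof.

\section{Exact Linearization via Sample Exchange}

In this section we show why the interaction between two observations drops out. Write $w_i^{+1}:=w_i$, and let $w_1^{-1},\ldots,w_n^{-1}$ be a second sample. A vector $\xi\in\{-1,1\}^n$ deals the $2n$ observations into two new samples, $(w_i^{\xi_i})_{i\le n}$ and $(w_i^{-\xi_i})_{i\le n}$. The score $f_\beta(w_i^{\xi_i},w_j^{\xi_j})$, like any function of two signs, has the form
\[
a_0+a_1\xi_i+a_2\xi_j+a_3\xi_i\xi_j .
\]
Its counterpart in the other sample is obtained by reversing both signs, which leaves $a_0$ and $a_3\xi_i\xi_j$ unchanged. Hence
\begin{equation}\label{eq:cancel}
f_\beta(w_i^{\xi_i},w_j^{\xi_j})-f_\beta(w_i^{-\xi_i},w_j^{-\xi_j})=2a_1\xi_i+2a_2\xi_j .
\end{equation}
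Summing over pairs gives a linear form in $\xi$, with no remainder.

\begin{example}\label{ex}
Let $n=3$ and let all outcomes be tied. Then $f_\beta(w_i,w_j)=1\{z_i\le z_j\}$, where $z_i:=x_{1,i}+x_{-1,i}'\beta$. Suppose that the index values are $(1,3,5)$ in the first sample and $(4,6,2)$ in the second. The exchanged score of the pair $(1,2)$ is $1-(1-\xi_1)(1+\xi_2)/4$, which is not linear. The difference of the two objective functions, however, is
\[
\frac13\left(\frac{\xi_1-\xi_2}{2}+\frac{\xi_1+\xi_3}{2}+\frac{\xi_2+\xi_3}{2}\right)=\frac{\xi_1+\xi_3}{3}.
\]
\end{example}

Three remarks locate the saving. First, \citet{CLV} use the permutation representation, symmetrization, the bounded differences inequality, and a VC bound for Rademacher averages. At the rate considered here, the last two can be replaced by counting. Even this shortened proof must reduce to independent pairs before it starts the classical argument. By \eqref{eq:cancel}, that stage can be deleted, since symmetrization already produces independent summands.

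Second, the permutation representation does not apply to \eqref{eq:Sn} as it stands, because ties make $f_\beta$ asymmetric. The first sample of Example \ref{ex} has $S_n=1$, and the same observations in reverse order have $S_n=0$. One can repair the reduction by partitioning the pairs into matchings, as in the edge coloring method of \citet{Ke}. Identity \eqref{eq:cancel} needs no such construction, as it does not use symmetry of the kernel.

Third, the method of \citet{Aga} avoids the reduction, but it treats the exchanged difference as a general function with bounded differences and so rests on a martingale inequality. Once the difference is known to be linear, its moment generating function is just a product of hyperbolic cosines.

\section{Tail Bound for Best Subset Rank Prediction}

In this section we state the result. Let $n\ge2$, $p\ge1$ and $s\ge1$ be integers, and let $w_1,\ldots,w_n$ be independent draws from an arbitrary distribution on $\mathbb{R}\times\mathbb{R}^{p+1}$. Put $S(\beta):=Ef_\beta(w_1,w_2)$ and $\Bs:=\{\beta\in\mathbb{R}^p:\Vert\beta\Vert_0\le s\}$, where $\Vert\beta\Vert_0$ counts the nonzero entries. Let $\bhat$ be any measurable maximizer of $S_n$ over $\Bs$, and define
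\[
U_n:=\sup_{\beta\in\Bs}S(\beta)-S(\bhat),\qquad r_n:=\big(s\ln(p\vee n)\big)\vee1 .
\]

\begin{theorem}\label{thm}
For every $\sigma>0$, the constant $D_\sigma:=5+2\sigma$ satisfies
\begin{equation}\label{eq:main}
\Pr\left(U_n>4\sqrt{\frac{D_\sigma r_n}{n}}\right)\le\exp(-2\sigma r_n).
\end{equation}
\end{theorem}

\citet{ST} state \eqref{eq:main} with an unspecified $D_\sigma$ and under the two conditions
\begin{align*}
(12s+12)\ln(D_\sigma r_n)&\le r_n+(24s+24)\ln2,\\
\left(8s+\tfrac{17}{2}\right)\ln(D_\sigma r_n)+(16s+16)(9\ln2+1)&\le r_n .
\end{align*}
Theorem \ref{thm} thus contains their result. Dropping the conditions matters in finite samples: when $D_\sigma\ge1$, the second one forces $\ln(p\vee n)>16(9\ln2+1)$, and so $p\vee n>10^{50}$.

The proof has two further consequences. Jensen's inequality and \eqref{eq:mgfU} with $\lambda=\sqrt{5nr_n}$ give $E(U_n)\le4\sqrt{5r_n/n}$. Also, the optimality of $\bhat$ enters only in \eqref{eq:basic}. If a mixed integer solver stops at some $\bhat\in\Bs$ with $S_n(\bhat)\ge\max_{\Bs}S_n-\delta$, then \eqref{eq:main} holds with $U_n-\delta$ in place of $U_n$, even if the gap $\delta$ depends on the data.

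\section{Conclusion}

We have obtained the tail bound for best subset rank prediction from the classical exchange argument, with no theory of U-processes, because the quadratic terms cancel. The cancellation holds for every kernel of order two. It is special to that order, since an odd function of three signs may contain their product.

\clearpage
\section*{Appendix A: Proof of Theorem \ref{thm}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}

We fix notation, prove two lemmas, and then deduce the theorem. Let $w_i^{+1}:=w_i$, and let $(w_i^{-1})_{i\le n}$ be an independent copy of the sample. For $\xi\in\{-1,1\}^n$, set\footnote{The maximum is over finitely many values. It is also Borel measurable. The set of pairs (data, $\beta$) with $\beta\in\Bs$ and $|Z_\beta(\xi)|>t$ is a finite Boolean combination of open subsets of a Euclidean space. It is therefore $\sigma$-compact, and so is its projection $\{T(\xi)>t\}$.}
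\[
Z_\beta(\xi):=\frac1N\sum_{i<j}\Big[f_\beta(w_i^{\xi_i},w_j^{\xi_j})-f_\beta(w_i^{-\xi_i},w_j^{-\xi_j})\Big],
\qquad T(\xi):=\max_{\beta\in\Bs}|Z_\beta(\xi)| .
\]
Write $E_\xi$ for the average over all $2^n$ sign vectors, and let $\one:=(1,\ldots,1)$.

\begin{lemma}\label{lm:linear}
For any values of the $2n$ observations, any $\beta$, and any $\lambda>0$,
\[
E_\xi\, e^{\lambda|Z_\beta(\xi)|}\le2e^{\lambda^2/n}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:linear}:}
Each bracket in $Z_\beta$ is a function $\phi(\xi_i,\xi_j)$ with $|\phi|\le1$ and $\phi(-u,-v)=-\phi(u,v)$. Therefore
\[
\phi(u,v)=\frac{\phi(1,1)+\phi(1,-1)}{2}\,u+\frac{\phi(1,1)-\phi(1,-1)}{2}\,v,
\]
because both sides are odd and they agree at $(1,1)$ and $(1,-1)$. Both coefficients lie in $[-1,1]$, and each index belongs to $n-1$ pairs. Thus $Z_\beta(\xi)=\sum_ic_i\xi_i$ with $|c_i|\le(n-1)/N=2/n$. Since $\sum_i|c_i|=\max_\xi Z_\beta(\xi)\le1$, we have $\sum_ic_i^2\le2/n$. Using $e^{|t|}\le e^t+e^{-t}$ and $\cosh t\le e^{t^2/2}$, we obtain
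\[
E_\xi\, e^{\lambda|Z_\beta(\xi)|}\le2\prod_{i=1}^n\cosh(\lambda c_i)\le2e^{\lambda^2/n}.\tag*{$\square$}
\]

\begin{lemma}\label{lm:count}
Let $\ell_1,\ldots,\ell_m$ be affine functions on a real affine space of dimension at most $d$. As $\beta$ ranges over this space, the pattern $(1\{\ell_k(\beta)>0\})_{k\le m}$ takes at most $(m+1)^d$ values.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:count}:}
We use induction on $m$, the claim being clear if $m=0$ or $d=0$. The first $m-1$ functions give at most $m^d$ patterns, each realized on a convex set. If $\ell_m$ is constant, each pattern has one extension. Otherwise, a pattern with two extensions is, by convexity, also realized on the hyperplane $\{\ell_m=0\}$, so there are at most $m^{d-1}$ such patterns. The total is at most $m^d+m^{d-1}\le(m+1)^d$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm}:}
Fix the $2n$ observations. The function $Z_\beta(\cdot)$ depends on $\beta$ only through the $4N$ indicators $R_\beta(x_i^u,x_j^v)$ with $i<j$ and $u,v=\pm1$. Each has the form $1\{\ell(\beta)>0\}$ with $\ell$ affine. The set $\Bs$ is a union of at most $p^s$ coordinate subspaces of dimension at most $s$. By Lemma \ref{lm:count}, there are at most $p^s(4N+1)^s\le(2pn^2)^s$ distinct functions $Z_\beta(\cdot)$ with $\beta\in\Bs$. Bounding their maximum by a sum, and using Lemma \ref{lm:linear} and $n\ge2$, we get, for $\lambda>0$,
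\[
E_\xi\,e^{\lambda T(\xi)}\le2(2pn^2)^se^{\lambda^2/n}\le(p\vee n)^{5s}e^{\lambda^2/n}\le e^{5r_n+\lambda^2/n}.
\]
Exchanging $w_i^{+1}$ with $w_i^{-1}$ preserves the joint law of the observations, so every $T(\xi)$ has the law of $T(\one)$. Taking expectations gives
\begin{equation}\label{eq:mgfT}
E\,e^{\lambda T(\one)}\le e^{5r_n+\lambda^2/n}.
\end{equation}

Let $E'$ denote integration over the second sample alone. For every $\beta\in\Bs$, we have $|S_n(\beta)-S(\beta)|=|E'Z_\beta(\one)|\le E'T(\one)$. Since $S_n(\beta)\le S_n(\bhat)$,
\begin{equation}\label{eq:basic}
S(\beta)-S(\bhat)\le\big[S(\beta)-S_n(\beta)\big]+\big[S_n(\bhat)-S(\bhat)\big]\le2E'T(\one).
\end{equation}
Hence $U_n/2\le E'T(\one)$, and Jensen's inequality and \eqref{eq:mgfT} yield
\begin{equation}\label{eq:mgfU}
E\,e^{\lambda U_n/2}\le e^{5r_n+\lambda^2/n}.
\end{equation}
Markov's inequality with $\lambda=\sqrt{nD_\sigma r_n}$ now gives
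\[
\Pr\left(U_n>4\sqrt{\frac{D_\sigma r_n}{n}}\right)\le\exp\big(5r_n+D_\sigma r_n-2D_\sigma r_n\big)=\exp(-2\sigma r_n).\tag*{$\square$}
\]

\end{document}
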